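\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newcommand{\E}{\mathrm{E}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{A Sharp Bound on the Maximum of Dependent Gaussian Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M_n$ be the largest of $n$ consecutive terms of a stationary Gaussian sequence with mean zero, variance one and correlations $r_k$, and let
$$S_n=\int_0^\infty-\log\Big(\frac1n\sum_{k=0}^{n-1}e^{-s^2(1-r_k^+)/2}\Big)\frac{ds}{s^2}.$$
Then $\frac12S_n-0.59\le \E M_n\le S_n+2.15$, whatever the spectrum. The upper bound is exact up to $o(\sqrt{\log n})$, uniformly, when the correlations are non-negative and non-increasing. Thus, to first order, no other arrangement of such correlations among the lags gives a larger maximum. The bounds come from a form of the majorizing measure theorem that holds for every zero-mean Gaussian vector with constants $\frac12$ and $1$. The constant $1$ is best possible. The best lower constant is shown only to lie between $0.5$ and $0.591$. As an application, a stationary Gaussian sequence whose maximum has the first order growth of the independent maximum has at most $n^{1-\rho+o(1)}$ correlations above $\rho$ among its first $n$, for each $0<\rho<1$, and this exponent is sharp.
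\end{abstract}

\section{Introduction}

The maximum $M_n$ of $n$ unit Gaussian variables satisfies
$$\E M_n\le\sqrt{2\log n}$$
under any dependence, and the bound is asymptotically attained by independent variables. It takes no account of the correlations.

For stationary sequences, Berman \cite{Be} and Pickands \cite{Pi} show that little is lost when the correlations die out. Hartigan \cite{Ha} bounds $M_n$ from below by means of the innovations, and deduces that $M_n/\sqrt{2\log n}\to1$ in probability for purely non-deterministic sequences. Chatterjee \cite{Ch} gives sufficient conditions of second moment type for general Gaussian vectors. A sequence with a singular spectral component can have large correlations at many scattered lags, and its maximum can grow more slowly. We ask by how much a given collection of correlations must reduce the maximum.

Dudley \cite{Du} and Fernique \cite{Fe} determine the expected maximum of a stationary process up to a universal factor. Marcus and Pisier \cite{MP} express the answer through a monotone rearrangement of the distances $d_{ij}=(\E(X_i-X_j)^2)^{1/2}$, and Talagrand \cite{Ta} removes stationarity. The universal factor prevents these theorems from deciding the coefficient of $\sqrt{2\log n}$.

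Recent work approaches Talagrand's theorem through information theory. Liu \cite{Li} uses a rate--distortion integral over couplings of a distribution with itself; see also van Handel \cite{vH}. Zadik \cite{Za} and the preprint \cite{IM} use the integrated error of estimating an index observed in Gaussian noise.

The coefficient is known exactly when the variables are sums along the branches of a tree \cite{CCP,BK}.

Our main result, Theorem 3.1, is an upper bound in terms of the distances alone, which holds for every covariance and loses no constant factor. For stationary sequences it says that the tree formula remains an upper bound however the correlations are arranged. Theorem 3.2 shows that the bound is never more than twice the truth. The proof of the upper bound uses no chaining. It rests on an inequality for mutual information, Theorem 2.3.

\section{General bounds}

Write a zero-mean Gaussian vector as $X_i=x_i\cdot Z$, $1\le i\le n$, where $x_i\in\R^n$ and $Z$ has the standard normal density $\phi$. Put
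$$d_{ij}=|x_i-x_j|,\qquad \sigma=\max_i|x_i|,\qquad w_{ij}=e^{-\tau d_{ij}^2/4}\quad(\tau\ge0).$$
The matrix $(w_{ij})$ is positive semidefinite, being a Gaussian kernel. Entropy and mutual information are denoted by $H$ and $I$. For a probability vector $p$, define
\begin{equation}\label{K}
K(\tau,p)=\min\Big\{I(J;J')+\frac\tau4\,\E d_{JJ'}^2\Big\},\qquad
S(p)=\int_0^\infty K(s^2,p)\,\frac{ds}{s^2},
\end{equation}
the minimum being over pairs of random indices $J,J'$, each with distribution $p$. Define also an effective number of variables,
$$N(\tau)=\Big(\min_q\sum_{i,j}q_iq_jw_{ij}\Big)^{-1},$$
where $q$ ranges over probability vectors. This is the maximum diversity of Leinster and Meckes \cite{LM}. We shall often use
\begin{equation}\label{int}
\int_0^\infty\min\Big(A,\frac{Bs^2}2\Big)\frac{ds}{s^2}=\sqrt{2AB}\qquad(A,B\ge0).
\end{equation}

The quantity $K$ is the entropic cost of transporting $p$ to itself. Calculations like those in the next two theorems are familiar in that subject \cite{FS,LL}, and are included for completeness.

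\begin{thm}
For every $p$ and every $\tau\ge0$,
$$-\log\sum_{i,j}p_ip_jw_{ij}\le K(\tau,p)\le\log N(\tau)\le\min\Big(\frac{\tau\sigma^2}2,\ \log n\Big).$$
\end{thm}

\noindent Proof: Deleting indices cannot increase $N$, so in the first two inequalities we may take all $p_i>0$. If $(J,J')$ has distribution $\pi'$, the expression minimized in \eqref{K} is
\begin{equation}\label{obj}
\sum_{i,j}\pi'_{ij}\log\frac{\pi'_{ij}}{p_ip_jw_{ij}},
\end{equation}
and Jensen's inequality gives the first bound.

Consider
$$f(u)=1+2\sum_ip_i(u_i-\log p_i)-\sum_{i,j}e^{u_i+u_j}w_{ij},\qquad u\in\R^n.$$
Since $w_{ii}=1$, this function has a negative definite Hessian and tends to $-\infty$ at infinity. At its maximizer $u$, the symmetric matrix $\pi_{ij}=e^{u_i+u_j}w_{ij}$ satisfies
\begin{equation}\label{marg}
\sum_j\pi_{ij}=p_i.
\end{equation}
Now \eqref{obj} equals $\sum\pi'_{ij}\log(\pi'_{ij}/\pi_{ij})+2\sum p_i(u_i-\log p_i)$. Hence $\pi$ is the optimal coupling, and
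\begin{equation}\label{dual}
K(\tau,p)=2\sum_ip_i(u_i-\log p_i)=\max f.
\end{equation}

Let $a=\sum e^{u_i}$ and $q_i=e^{u_i}/a$. Jensen's inequality gives $K\le2\log a$, while $\sum q_iq_jw_{ij}=a^{-2}$. So $K\le\log N$.

Finally, for any $q$, the sum $\sum q_iq_jw_{ij}$ is at least $\sum q_i^2\ge1/n$. It is also at least $\exp(-\frac\tau4\sum q_iq_jd_{ij}^2)\ge e^{-\tau\sigma^2/2}$. \qed

\begin{thm}
$K$ is smooth in $(\tau,p)$ when all $p_i>0$. If $\pi$ is the optimal coupling and $h_1,\dots,h_n$ are real numbers with $\sum p_ih_i=0$, then
\begin{align}
\frac{\partial K}{\partial\tau}&=\frac14\sum_{i,j}\pi_{ij}d_{ij}^2,\label{dt}\\
\frac{d^2}{d\epsilon^2}K\big(\tau,p(1+\epsilon h)\big)\Big|_{\epsilon=0}
&\le-\sum_ip_ih_i^2+\frac12\sum_{i,j}\pi_{ij}(h_i-h_j)^2\le0.\label{dp}
\end{align}
\end{thm}

\noindent Proof: The maximizer $u$ of $f$ is smooth in $(\tau,p)$ by the implicit function theorem. Differentiating $\max f$ in \eqref{dual} gives \eqref{dt}, and also
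$$\frac{dK}{d\epsilon}=2\sum_ip_ih_i\big(u_i(\epsilon)-\log p_i-\log(1+\epsilon h_i)\big).$$
Let $P_{ij}=\pi_{ij}/p_i$ and $\langle g,h\rangle=\sum p_ig_ih_i$. The matrix $P$ is stochastic and is self-adjoint for this inner product. It is positive semidefinite because $(w_{ij})$ is. So its eigenvalues lie in $[0,1]$.

Differentiating \eqref{marg} at $\epsilon=0$ gives $(1+P)\dot u=h$. Since $2z/(1+z)\ge z$ on $[0,1]$,
$$\frac{d^2K}{d\epsilon^2}=2\langle h,\dot u-h\rangle=-\langle h,2P(1+P)^{-1}h\rangle\le-\langle h,Ph\rangle\le0.$$
The middle expression in \eqref{dp} equals $-\langle h,Ph\rangle$. \qed

\medskip
The next theorem is the essential step. Note that $I(J;Y)$ may depend on the whole configuration of the points $x_i$, and is bounded using any one coupling of $J$ with a copy of itself.

\begin{thm}
Let $U$ be a smooth, convex, Lipschitz function on $\R^n$, and let $s>0$. Let $J$ have distribution $p$. Given $J=i$, let $Y$ have density proportional to
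$$\exp\big(s\,x_i\cdot y-U(y)\big)\phi(y).$$
Then $I(J;Y)\le K(s^2,p)$.
\end{thm}

\noindent Proof: We may take all $p_i>0$. We reveal $Y$ gradually, as in nonlinear filtering and stochastic localization \cite{El}.

Let $B_t$, $0\le t\le1$, be the coordinate process on the space of paths in $\R^n$, and let $\mathrm E_0$ denote expectation under Wiener measure. Put
$$L_i(t,y)=C_i\,\mathrm E_0\big[\exp(s\,x_i\cdot B_1-U(B_1))\,\big|\,B_t=y\big],$$
with $C_i$ chosen to make $L_i(0,0)=1$. Given $J=i$, let the path have density $L_i(1,B_1)$ with respect to Wiener measure. Then $(J,B_1)$ is distributed as $(J,Y)$. The posterior distribution of $J$, given the path up to time $t$, is
$$p_i(t)=\frac{p_iL_i(t,B_t)}{\sum_jp_jL_j(t,B_t)}>0.$$

Let $b_i=\nabla_y\log L_i(t,B_t)$, $\bar b=\sum p_j(t)b_j$ and $h_i=b_i-\bar b$. These vectors are bounded, because $U$ is Lipschitz. By Girsanov's theorem, $W_t=B_t-\int_0^t\bar b\,dt$ is a Brownian motion in the filtration of $B$. By It\^o's formula,
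\begin{equation}\label{filter}
dp_i(t)=p_i(t)\,h_i\cdot dW_t.
\end{equation}

We claim that
\begin{equation}\label{contr}
|h_i-h_j|\le s\,d_{ij}.
\end{equation}
Fix $t<1$ and $B_t=y$. Let $m(\theta)$ be the mean of the density in $z$ proportional to
$$\exp\Big(\theta\cdot z-U(z)-\frac{|z-y|^2}{2(1-t)}\Big).$$
Then $b_i=(m(sx_i)-y)/(1-t)$. The Jacobian of $m$ is the covariance matrix of this density. As $U$ is convex, the Brascamp--Lieb inequality \cite{BL} bounds that matrix by $1-t$ times the identity. Thus $m$ is $(1-t)$-Lipschitz, which proves \eqref{contr}.

Now apply It\^o's formula to $K((1-t)s^2,p(t))$. Use \eqref{dt} for the time derivative, and \eqref{dp} for each coordinate of the vectors $h_i$. With $\pi$ the optimal coupling at $((1-t)s^2,p(t))$, the drift is at most
$$\frac14\sum_{i,j}\pi_{ij}\big(|h_i-h_j|^2-s^2d_{ij}^2\big)-\frac12\sum_ip_i(t)|h_i|^2.$$
The first term is non-positive by \eqref{contr}. The second term is exactly the drift of $H(p(t))$, by \eqref{filter}. Therefore
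$$K\big((1-t)s^2,p(t)\big)-H(p(t))$$
is a local supermartingale. It is bounded in absolute value by $\log n$, so it is a supermartingale. Since $K(0,\cdot)=0$, comparing $t=0$ with $t=1$ gives
$$I(J;Y)=H(p)-\E H(p(1))\le K(s^2,p).$$
This is the assertion. \qed

\section{Gaussian bounds}

In the first two theorems, $M_n$ is the maximum of zero-mean Gaussian variables $X_1,\dots,X_n$ with an arbitrary covariance matrix, and
$$S=\sup_pS(p).$$
By Theorem 2.2 this is a concave maximization. By Theorem 2.1 and \eqref{int}, $S\le\sigma\sqrt{2\log n}$.

\begin{thm}
If $J$ is any random index with distribution $p$, depending in any way on the variables, then $\E X_J\le S(p)$. Hence
\begin{equation}\label{upper}
\E M_n\le S\le\int_0^\infty\log N(s^2)\,\frac{ds}{s^2}.
\end{equation}
Also, for every $\lambda>0$,
\begin{equation}\label{mgf}
\log\E e^{\lambda M_n}\le\frac{\lambda^2\sigma^2}2+\lambda\sup_p\int_\lambda^\infty K(s^2,p)\,\frac{ds}{s^2}.
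\end{equation}
\end{thm}

\noindent Proof: Fix $\lambda>0$ and $p$, and delete the indices with $p_i=0$. For a random vector $Y$, let $\KL(Y)$ be the relative entropy of its distribution with respect to $\phi$. Call $(J,Y)$ admissible if $J$ has distribution $p$ and $\KL(Y)<\infty$. For $s\ge\lambda$ put
$$G(s)=\sup\Big\{\E x_J\cdot Y-\frac1\lambda\KL(Y)-\frac1sI(J;Y)\Big\},$$
the supremum being over admissible pairs. We use the variational inequality
\begin{equation}\label{gibbs}
\E g(Y)-\KL(Y)\le\log\E e^{g(Z)},
\end{equation}
in which equality holds when $Y$ has density proportional to $e^g\phi$.

The sum $\KL(Y)+I(J;Y)$ is the average relative entropy of the conditional distributions of $Y$ given $J$. Applying \eqref{gibbs} to each of these gives
\begin{equation}\label{start}
G(\lambda)\le\lambda\sigma^2/2.
\end{equation}

We next find a pair attaining $G(s)$. For positive $c_1,\dots,c_n$ let $Q(y)=\sum c_ie^{s x_i\cdot y}$. For any admissible pair, Jensen's inequality conditional on $Y$ gives
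$$s\,\E x_J\cdot Y-I(J;Y)+\sum_ip_i\log\frac{c_i}{p_i}
=\E\log\frac{c_Je^{s x_J\cdot Y}}{\Pr(J\mid Y)}\le\E\log Q(Y).$$
Together with \eqref{gibbs} this shows that
\begin{equation}\label{Gdual}
G(s)\le\frac1\lambda\log\E Q(Z)^{\lambda/s}-\frac1s\sum_ip_i\log\frac{c_i}{p_i}.
\end{equation}
The right side is unchanged when $c$ is multiplied by a constant. Subject to $\max c_i=1$, it tends to infinity as $\min c_i\to0$. So it has a minimizer $c$.

For this $c$, let $Y$ have density proportional to $Q^{\lambda/s}\phi$, and let
$$\Pr(J=i\mid Y)=c_ie^{s x_i\cdot Y}/Q(Y).$$
The derivative of the right side of \eqref{Gdual} with respect to $\log c_i$ is $(\Pr\{J=i\}-p_i)/s$. It vanishes, so the pair is admissible. Both inequalities leading to \eqref{Gdual} are equalities for this pair, so it attains $G(s)$.

Given $J=i$, this $Y$ has the density of Theorem 2.3 with
$$U=(1-\lambda/s)\log Q,$$
which is smooth, convex and Lipschitz. Hence $I(J;Y)\le K(s^2,p)$. Using the same pair in the definition of $G(s')$, for $\lambda\le s'<s$, we obtain
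$$G(s)-G(s')\le\Big(\frac1{s'}-\frac1s\Big)K(s^2,p).$$
Sum this over finer and finer partitions of $[\lambda,s]$, add \eqref{start}, and let $s\to\infty$. Since $I(J;Y)\le\log n$, every admissible pair satisfies
\begin{equation}\label{main}
\E x_J\cdot Y-\frac1\lambda\KL(Y)\le\frac{\lambda\sigma^2}2+\int_\lambda^\infty K(s^2,p)\,\frac{ds}{s^2}.
\end{equation}

Taking $Y=Z$ and letting $\lambda\to0$ gives $\E X_J\le S(p)$. Taking $J$ to be a maximizing index, and using Theorem 2.1, gives \eqref{upper}.

Finally, let $Y$ have density proportional to $\exp(\lambda\max_ix_i\cdot y)\phi(y)$, let $J$ maximize $x_i\cdot Y$, and let $p$ be the distribution of $J$. The left side of \eqref{main} is then $\lambda^{-1}\log\E e^{\lambda M_n}$, which proves \eqref{mgf}. \qed

\medskip
Markov's inequality turns \eqref{mgf} into a bound on upper tail probabilities. If $K$ is replaced by $\log n$, the result is the usual bound $\Pr\{M_n\ge A\}\le ne^{-A^2/2\sigma^2}$ for $A>0$.

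For the lower bound we integrate an estimation error over the strength of a signal. This idea is taken from the work cited in the introduction, in particular \cite{Za}.

\begin{thm}
$\E M_n\ge\frac12S$. Consequently, for every $p$ and every $0<\alpha<1$,
$$\Pr\Big\{M_n\ge\frac12\int_0^\infty-\log\Big(\sum_{i,j}p_ip_je^{-s^2d_{ij}^2/4}\Big)\frac{ds}{s^2}-\sigma\sqrt{2\log(1/\alpha)}\Big\}\ge1-\alpha.$$
\end{thm}

\noindent Proof: Let $J$ have distribution $p$ and be independent of $Z$. Put $Y_s=sx_J+Z$ and
$$R(s)=\max\E x_{J'}\cdot Y_s-s\sum_ip_i|x_i|^2,$$
the maximum being over couplings of $Y_s$ with an index $J'$ of distribution $p$. Then $R(0)\le\E M_n$, and the choice $J'=J$ shows that $R(s)\ge0$.

Let $J_s$ be an optimal index, taken conditionally independent of $(J,Z)$ given $Y_s$, and put
$$\delta(s)=\tfrac12\E d_{JJ_s}^2=\sum_ip_i|x_i|^2-\E x_J\cdot x_{J_s}.$$
Using $J_s$ in the definition of $R(t)$ gives
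$$R(t)\ge R(s)+(s-t)\delta(s)\qquad(s,t\ge0).$$
Exchanging $s$ and $t$ shows that $\delta$ is non-increasing. Summing over partitions then gives
\begin{equation}\label{area}
\int_0^\infty\delta(s)\,ds\le R(0)\le\E M_n.
\end{equation}

The identity of Guo, Shamai and Verd\'u \cite{GSV} states that
$$\frac d{ds}I(J;Y_s)=s\,\E\big|x_J-\mathrm E(x_J\mid Y_s)\big|^2.$$
The right side is at most $2s\delta(s)$, because $x_{J_s}$ is a randomized estimate of $x_J$ from $Y_s$. Also $I(J;J_s)\le I(J;Y_s)$. Using the pair $(J,J_s)$ in \eqref{K}, we find
$$K(4s^2,p)\le2\int_0^st\,\delta(t)\,dt+2s^2\delta(s).$$
By Fubini's theorem and \eqref{area},
$$S(p)=\frac12\int_0^\infty K(4s^2,p)\,\frac{ds}{s^2}\le2\int_0^\infty\delta(s)\,ds\le2\,\E M_n.$$
The probability bound follows from Theorem 2.1 and the Gaussian concentration inequality $\Pr\{M_n<\E M_n-\sigma z\}\le e^{-z^2/2}$. \qed

\medskip
The optimization over $p$ disappears when all points see the same distances, as for a stationary process on a compact group. Below, $\E\sup X$ means the supremum of the expected maxima over finite subsets.

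\begin{thm}
Let $X$ be a zero-mean Gaussian process with continuous covariance on a compact metric space $T$, and let $d(t,t')^2=\E(X_t-X_{t'})^2$. Let $\mu$ be a probability measure on $T$ under which the distribution of $d(t,\cdot)$ is the same for every $t\in T$. Then
$$\tfrac12S_T\le\E\sup X\le S_T,\qquad
S_T=\int_0^\infty-\log\Big(\int_Te^{-s^2d(t,t')^2/4}\mu(dt')\Big)\frac{ds}{s^2}.$$
\end{thm}

\noindent Proof: Let $[\cdot,\cdot]$ be the positive semidefinite form on measures with kernel $e^{-s^2d^2/4}$. Every probability measure $q$ has $[q,\mu]=[\mu,\mu]$. So $[q-\mu,q-\mu]\ge0$ gives $[q,q]\ge[\mu,\mu]$. Thus $N(s^2)\le1/[\mu,\mu]$ on each finite subset, and \eqref{upper} gives the upper bound.

For the lower bound, let finitely supported $p$ converge weakly to $\mu$. Then $[p,p]\to[\mu,\mu]$ for each $s$, and we apply Theorems 2.1 and 3.2 and Fatou's lemma. \qed

\medskip
We have not found the best constant in the lower bound. Take $X_t=t\cdot Z$ on the unit sphere of $\R^\nu$, so that $\E\sup X\le\sqrt\nu$. Under the uniform measure, the correlation $r=t\cdot t'$ has density proportional to $(1-r^2)^{(\nu-3)/2}$. With $s=z\sqrt\nu$, Laplace's method gives
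$$-\frac1\nu\log[\mu,\mu]\ \to\ \min_r\Big\{-\frac12\log(1-r^2)+\frac{z^2}2(1-r)\Big\}
=\int_0^1\min\Big(\frac r{1-r^2},\frac{z^2}2\Big)dr.$$
By Fatou's lemma and \eqref{int},
$$\liminf_{\nu\to\infty}\frac{S_T}{\sqrt\nu}\ge\int_0^1\Big(\frac{2r}{1-r^2}\Big)^{1/2}dr=1.694\ldots$$
So $\frac12$ cannot be raised to $0.591$. That the constant $1$ in the upper bound cannot be lowered follows from the next section.

\section{Application to stationary Gaussian sequences}

From now on $X_i$, $-\infty<i<\infty$, is a stationary Gaussian sequence with mean $0$, variance $1$ and correlations $r_k$, and $M_n=\max(X_1,\dots,X_n)$. With $r_k^+=\max(r_k,0)$, put
$$\kappa(s)=\frac1n\sum_{k=0}^{n-1}e^{-s^2(1-r_k^+)/2},\qquad S_n=\int_0^\infty-\log\kappa(s)\,\frac{ds}{s^2}.$$
Note that $0\le-\log\kappa(s)\le\min(s^2/2,\log n)$. The number $S_n$ depends on the values of $r_0,\dots,r_{n-1}$, but not on their order.

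\begin{thm}
For every such sequence and every $n$,
$$\tfrac12S_n-0.59\le\E M_n\le S_n+2.15.$$
\end{thm}

\noindent Proof: Fix $s$. Let $w_k=e^{-s^2(1-r_k)/2}$ and $V=\sum_{|k|<n}w_k$, and let $[q,q']=\sum q_iq'_jw_{i-j}$. If $p$ is uniform on $\{1,\dots,n\}$, then
$$[p,p]\le V/n\le2\kappa(s).$$
By Theorem 2.1, and since $K\ge0$,
$$K(s^2,p)\ge-\log\kappa(s)-\min(\log2,\,s^2/2).$$
So $S\ge S_n-\sqrt{2\log2}$ by \eqref{int}, and Theorem 3.2 gives the lower bound.

Let $v$ be uniform on $\{1-n,\dots,2n\}$. It is the average of three translates of $p$, so $[v,v]\le[p,p]\le V/n$ by convexity. Every probability vector $q$ on $\{1,\dots,n\}$ has $[q,v]\ge V/(3n)$. The Cauchy--Schwarz inequality now gives $[q,q]\ge V/(9n)$, that is, $V/n\le9/N(s^2)$. Also $e^{-s^2/2}\le1/N(s^2)$ by Theorem 2.1. Therefore
$$\kappa(s)\le V/n+e^{-s^2/2}\le10/N(s^2),$$
and
$$\log N(s^2)\le-\log\kappa(s)+\min(\log10,\,s^2/2).$$
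By \eqref{upper} and \eqref{int}, $\E M_n\le S\le S_n+\sqrt{2\log10}$. \qed

\medskip
To show that the upper bound is attained, we recall the tree formula. Let the $g$'s be independent unit Gaussians, and let
$$T_\xi=\sum_{j=1}^m\sqrt{a_j}\,g_{\xi_1\dots\xi_j},\qquad\xi\in\{0,\dots,b-1\}^m.$$
Let $\bar a_1\ge\dots\ge\bar a_m$ be the increments of the least concave majorant of $j\mapsto a_1+\dots+a_j$, $0\le j\le m$. For fixed $m$ and $a_j>0$, it is known \cite{CCP,BK} that
$$\frac{\E\max T_\xi}{\sqrt{2\log b}}\to\sum_j\sqrt{\bar a_j}\qquad(b\to\infty).$$
The left side is Lipschitz in $(\sqrt{a_1},\dots,\sqrt{a_m})$, uniformly in $b$. So the convergence is uniform over $0\le a_j\le1$.

The minimum in the next display is unchanged when $a$ is replaced by $\bar a$, and it then equals $\sum_j\min(\log b,\bar a_js^2/2)$. By \eqref{int}, the formula may therefore be written
\begin{equation}\label{tree}
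\E\max T_\xi=\int_0^\infty\min_{0\le j\le m}\Big\{j\log b+\frac{s^2}2\sum_{i>j}a_i\Big\}\frac{ds}{s^2}+o(\sqrt{\log b}).
\end{equation}

\begin{thm}
There are numbers $\epsilon_n\to0$, not depending on the sequence, such that
$$|\E M_n-S_n|\le\epsilon_n\sqrt{\log n}$$
whenever $n\ge2$ and $r_0\ge r_1\ge\dots\ge r_{n-1}\ge0$.
\end{thm}

\noindent Proof: By Theorem 4.1 we need only bound $\E M_n$ from below. Fix $m$, and for large $n$ put $b=\lfloor n^{1/m}/2\rfloor$ and $B=2b$. Consider the indices
$$t(\xi)=1+\sum_{j=1}^m2\xi_jB^{m-j}\le n,\qquad\xi\in\{0,\dots,b-1\}^m.$$
If $\xi$ and $\xi'$ first differ in place $j+1$, then $|t(\xi)-t(\xi')|\ge B^{m-j-1}$. The corresponding correlation is thus at most $\rho_j=r_{B^{m-j-1}}$. Put $\rho_m=1$ and $a_j=\rho_j-\rho_{j-1}\ge0$. Then
$$\E(T_\xi-T_{\xi'})^2=2(1-\rho_j)\le\E(X_{t(\xi)}-X_{t(\xi')})^2,$$
and the Sudakov--Fernique inequality gives $\E M_n\ge\E\max T_\xi$.

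For each $0\le j\le m$, at least $B^{m-j-1}$ lags have $r_k\ge\rho_j$. With $c=\log(n/B^{m-1})+m\log2$, it follows that
$$-\log\kappa(s)\le\min\Big(c,\frac{s^2}2\Big)+\min_{0\le j\le m}\Big\{j\log b+\frac{s^2}2(1-\rho_j)\Big\}.$$
By \eqref{int} and \eqref{tree},
$$S_n\le\sqrt{2c}+\E M_n+o(\sqrt{\log n}),$$
uniformly in the correlations. Since $c/\log n\to1/m$ and $m$ is arbitrary, the theorem follows. \qed

\medskip
The uniformity allows the correlations to change with $n$. For example, let $1\ge t_1>\dots>t_m\ge0$, and let $a_j>0$ with $\sum a_j=1$. Then
$$r_k=\sum_ja_j\,(1-|k|/n^{t_j})^+$$
is a non-increasing correlation function. It is at least $\rho$ at $n^{t_j+o(1)}$ lags when $a_1+\dots+a_{j-1}<\rho<a_1+\dots+a_j$. So the upper bound is attained, to first order, for every such pattern of counts.

Slepian's inequality compares two sequences whose correlations are ordered lag by lag. When the less correlated sequence is monotone, the lags need not be matched.

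\begin{thm}
Let $n\ge2$, and let $M_n^*$ be the maximum for a second stationary unit Gaussian sequence, with $r_0^*\ge\dots\ge r_{n-1}^*\ge0$. If $r_{\varpi(k)}^+\ge r_k^*$ for all $0\le k<n$ and some permutation $\varpi$ of $\{0,\dots,n-1\}$, then
$$\E M_n\le\E M_n^*+\epsilon_n\sqrt{\log n}+2.15.$$
If instead $r_{\varpi(k)}^+\le r_k^*$ for all these $k$, then $\E M_n\ge\frac12\E M_n^*-1.67$.
\end{thm}

\noindent Proof: We have $S_n\le S_n^*$ in the first case and $S_n\ge S_n^*$ in the second. Apply Theorems 4.1 and 4.2. \qed

\medskip
Finally we return to the comparison with independent variables.

\begin{thm}
Let $0<h\le\rho<1$ and
$$C(h,\rho)=\sqrt{h\rho}+\sqrt{(1-h)(1-\rho)}.$$

(a) If $r_k\ge\rho$ for at least $n^{1-h}$ of the lags $0\le k<n$, then
$$\E M_n\le C(h,\rho)\sqrt{2\log n}+2.15.$$

(b) If $M_n/\sqrt{2\log n}\to1$ in probability, then $r_k\ge\rho$ for at most $n^{1-\rho+o(1)}$ of these lags.

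(c) There is a single stationary unit Gaussian sequence for which $M_n/\sqrt{2\log n}\to C(h,\rho)$ in probability and, for every $\epsilon>0$, at least $n^{1-h+o(1)}$ of these lags have $r_k\ge\rho-\epsilon$.
\end{thm}

\noindent Proof: (a) Put $L=\log n$. Since $h\le\rho$,
\begin{align*}
-\log\kappa(s)&\le\min\Big(\frac{s^2}2,\ hL+\frac{(1-\rho)s^2}2,\ L\Big)\\
&=\min\Big(hL,\frac{\rho s^2}2\Big)+\min\Big((1-h)L,\frac{(1-\rho)s^2}2\Big).
\end{align*}
Apply \eqref{int} and Theorem 4.1.

(b) The variance of $M_n$ is at most $1$, so $M_n/\sqrt{2\log n}$ converges in probability to a constant exactly when its mean converges to that constant. Since $C(h,\rho)<1$ for $h<\rho$, the hypothesis of (a) can hold for only finitely many $n$, for each such $h$.

(c) Expand the non-negative integers in the mixed radix system with successive bases $A_1,B_1,A_2,B_2,\dots$, starting from the least significant digit, where
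$$A_j=2\lceil e^{hj}\rceil,\qquad B_j=2\lceil e^{(1-h)j}\rceil.$$
Let $\omega$ be an infinite string of independent uniform digits, and define $\omega+k$ by addition with carries. Then $\omega+k$ has the same distribution as $\omega$. So the probability that $\omega+i$ and $\omega+j$ agree in all their $A$-digits depends only on $|i-j|$; call it $\gamma_{|i-j|}$. The matrix $(\gamma_{|i-j|})$ is positive semidefinite, being an average of indicator matrices of equivalence relations. Take $r_0=1$ and $r_k=\rho\gamma_k$ for $k\ge1$.

Let $n_l=\prod_{j\le l}A_jB_j$. Then $\log n_l\sim l^2/2\sim\log n_{l+1}$, so by monotonicity it suffices to consider $n=n_l$.

Let $0<\epsilon<1$. Suppose that $k<n$ has all its $A$-digits zero and its $j$th $B$-digit at most $\epsilon B_j/(2j^2)$ for each $j$. Adding $k$ to $\omega$ causes a carry with probability at most $\sum\epsilon/(2j^2)<\epsilon$, so $r_k\ge\rho-\epsilon$. The number of such $k$ is at least
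$$\prod_{j\le l}\frac{\epsilon B_j}{2j^2}=n^{1-h+o(1)}.$$
If $h<\rho$, part (a) and the continuity of $C$ now give $\limsup\E M_n/\sqrt{2\log n}\le C(h,\rho)$. If $h=\rho$, this holds because $C=1$.

For the reverse inequality, consider the variables $X_{k+1}$ with $k<n$ having only even digits. They fall into $n^{h+o(1)}$ classes of equal size $n^{1-h+o(1)}$, according to the $A$-digits of $k$. The bases are even and each carry is $0$ or $1$. So if $k$ and $k'$ differ in some $A$-digit, then $\omega+k$ and $\omega+k'$ differ in that digit for every $\omega$. Thus different classes are uncorrelated, and correlations between distinct members of a class are at most $\rho$. By the Sudakov--Fernique inequality,
$$\E M_n\ge\E\max_{a,b}\big(\sqrt\rho\,g_a+\sqrt{1-\rho}\,g_{ab}\big),$$
where $a$ labels the classes and $b$ their members. Choosing first the best $a$ and then the best $b$ shows that the right side is at least $(C(h,\rho)+o(1))\sqrt{2\log n}$. \qed

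\medskip
Part (c) with $h=\rho$ shows that the exponent in (b) cannot be lowered. We do not claim that the condition in (b) is sufficient.

Stationarity is needed in (a). Take $n^h$ independent unit Gaussians $g_a$, each repeated $n^{1-h}$ times, together with the $n$ variables $\rho g_a+\sqrt{1-\rho^2}\,g_{ab}$. Every variable has correlation at least $\rho$ with at least $n^{1-h}$ of the variables. Yet for rational $h\ge\rho^2$ the tree formula gives an expected maximum asymptotic to $\sqrt{2\log n}$. So an argument that uses only lower bounds on the sizes of neighbourhoods, or the resulting coverings, cannot do better than the exponent $1-\rho^2$. The gain from $\rho^2$ to $\rho$ comes from requiring the two indices in \eqref{K} to have the same distribution.

\end{document}
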